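# The Exact Admissible Set for Mean-Field Particle Swarm Optimization under Drift-Diffusion Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In particle swarm optimization (PSO), two acceleration coefficients $c_1,c_2$ determine both the drift and the noise. Hoffmann, Kim and Teegavarapu showed that some choices of $(c_1,c_2)$ give local exponential consensus in the regularized mean-field model with memory. Their parameter range vanishes as the inverse temperature tends to infinity, as the inertia tends to one, and when the memory buffer is zero. We determine the admissible set exactly for two classes of objectives. If the objective has a finite limit at infinity, it is the positive part of an explicit disc. If the objective is asymptotically quadratic and the buffer is zero, it is the intersection of two such sets. Neither set depends on the temperature or the dimension. For a general objective, the admissible set is empty if and only if friction and buffer both vanish and the objective is unbounded. For the same coefficients we prove convergence to the global minimizer, up to any prescribed accuracy, from initial laws of arbitrary spread.

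## 1. Introduction

Swarm methods search for a global minimizer $x^*$ of a cost function $J:\mathbb R^d\to\mathbb R$ with a population of agents that share function values and use no derivatives. In *particle swarm optimization* (PSO) [14], each agent is accelerated toward its personal best position with strength $c_1$, and toward the best position of the swarm with strength $c_2$. Passing to continuous time and smoothing both selections gives a second-order form of *consensus-based optimization* (CBO) with memory [10]. PSO is formally recovered from this model by three operations:

1. Send the inverse temperature $\alpha$ of the smoothed global best to infinity.
2. Sharpen the memory rule, by sending its buffer $\theta$ to zero and its steepness $\beta$ to infinity.
3. Send the inertia $m$ to one, which removes the friction $\gamma=1-m$.

PSO also ties the noise strengths to the drift strengths. Hoffmann, Kim and Teegavarapu [12] proved that the hypotheses of the convergence theorem of Huang, Qiu and Riedl [13] can be met under this coupling. Their result needs $m<1$, $\theta>0$, a weak memory and very small $c_1,c_2$, and each of the three operations destroys its parameter range. As they point out, these conditions are only sufficient. We determine which of the obstructions belong to the dynamics.

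Three further lines of work are relevant. The first studies the discrete recursion with the best positions frozen or prescribed [5, 6, 16]. It yields exact second-moment stability regions, but omits the feedback of the memory. The second proves global convergence through a quantitative Laplace principle. This was done for first-order CBO in [9], for first-order models with memory in [2, 17], and for a discrete second-order model with a noise floor and no memory in [3]. The third justifies limiting models: [11] proves uniform-in-time propagation of chaos for second-order CBO without memory, and [1] derives a small-step limit of momentum-free PSO with exact selectors. None of these works gives a necessary and sufficient condition for the nonlinear model with both inertia and memory.

Our answer is expressed through the sets
$$\mathcal D(k):=\big\{c_1,c_2>0:\ c_1(12\Gamma_k-c_1)+(12\gamma-c_2)(c_2+2k\Gamma_k)>0\big\},\qquad \Gamma_k:=\gamma+mk. \tag{1.1}$$
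Each is the intersection of a disc with the positive quadrant. Let $\kappa$ be the memory strength. Theorem 4.1 shows that the admissible set equals $\mathcal D(\kappa(1+\theta))$ if $J$ has a finite limit at infinity. It equals $\mathcal D(\kappa)\cap\mathcal D(0)$ if $\theta=0$ and $J$ is asymptotically quadratic. The theorem also decides, for every objective covered by [12], whether admissible coefficients exist. The first set is non-empty even at $m=1$, because the relaxation of the personal best dissipates energy.

Linearization alone cannot prove this. The noise carries a few particles to large amplitudes, where the memory rule is strongly nonlinear, and these particles can dominate the second moment. We show that very large amplitudes are again governed by a linear system. At intermediate amplitudes we use the fact that a change of measure can give the drift strengths any values we like.

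Section 2 sets up the model and defines admissibility. Section 3 solves the problem for a constant memory rate. Section 4 treats the nonlinear model and proves the main theorems. Section 5 proves blow-up results and revisits the PSO limits. Section 6 evaluates the conditions in examples, and Section 7 lists what remains open.

## 2. Methods

### 2.1. Models

Fix $m\in(0,1]$, $\gamma=1-m$, $\kappa,\alpha,\beta\in(0,\infty)$ and $\theta\ge0$. The mean-field model of [12, (2.7)] is
$$\begin{aligned}
dX_t&=V_t\,dt,\qquad dY_t=k(X_t,Y_t)(X_t-Y_t)\,dt,\\
m\,dV_t&=\big[-\gamma V_t+\lambda_1(Y_t-X_t)+\lambda_2(g_t-X_t)\big]dt+dM_t,\\
dM_t&=\sigma_1D(Y_t-X_t)\,dB^1_t+\sigma_2D(g_t-X_t)\,dB^2_t.
\end{aligned}\tag{2.1}$$
Here $B^1,B^2$ are independent Brownian motions, $D(x)=\operatorname{diag}(x)$, and
$$k(x,y)=\kappa\big(1+\theta+\tanh(\beta(J(y)-J(x)))\big),\qquad g_t=\frac{\mathbb E[Y_te^{-\alpha J(Y_t)}]}{\mathbb E[e^{-\alpha J(Y_t)}]}.\tag{2.2}$$
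We write $f_t$ for the law of $(X_t,Y_t,V_t)$ and assume that $f_0$ has finite second moments. Unless stated otherwise, we impose the PSO coupling
$$\lambda_i=\frac{c_i}{2},\qquad\sigma_i=\frac{c_i}{2\sqrt3},\qquad c_i>0.\tag{2.3}$$
Throughout, the objective satisfies:

- **(J1)** $J\ge0$ is locally Lipschitz and $J(x^*)=0$.
- **(J2)** Either $J$ is bounded, or $c|x|^2\le J(x)\le C|x|^2$ for large $|x|$.

Both follow from the hypotheses of [12, Theorem 4.2]. The memory rate equals $\bar k:=\kappa(1+\theta)$ when $x=y$, and always lies between
$$k_\pm:=\kappa\big(1+\theta\pm\tanh(\beta\sup J)\big),\qquad\tanh\infty:=1.$$
Thus $k_-=0$ exactly when $\theta=0$ and $J$ is unbounded.

The *driven system* is (2.1) with a prescribed continuous deterministic path $g$. It does not involve $\alpha$. Its coefficients are locally Lipschitz with linear growth, so it has a unique strong solution, which is Markov. Let $\mathcal B$ be the closed unit ball around $x^*$. For $a\in\mathcal B$, set
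$$Z=X-a,\qquad U=Y-a,\qquad W=X-Y,\qquad z=(Z,U,V),\qquad k_t=k(X_t,Y_t).$$
We say that $g$ has *size* $\eta>0$ if $\sup_t|g_t-a|\le\eta$. A path given on a finite interval is extended as a constant.

In statements about the driven system, $z_0$ is deterministic; random data are handled by conditioning. Constants $c,C>0$ may depend on $J$, $d$, the parameters and a time horizon $T$ when one is fixed. They never depend on $a,g,\eta,z_0$.

**Remark 2.1 (Existence).** Solutions of (2.1)–(2.2) exist, also for $\gamma=0$, by the fixed-point argument of [4, 13]. Let $\Phi(g)_t$ be the weighted mean in (2.2) for the driven solution. Then $|\Phi(g)_t|^2\le C(1+\mathbb E|Y_t|^2)$. This is clear for bounded $J$. Otherwise it follows from (J2), since reweighting by $e^{-\alpha J}$ lowers the mean of $J$. The weighted mean is uniformly $\mathcal W_1$-continuous on sets with bounded second moments, and $t\mapsto Y_t$ is locally Lipschitz in $L^1$. Hence $\Phi$ is continuous and compact on $C([0,T];\mathbb R^d)$. Gronwall's lemma bounds the solutions of $g=s\Phi(g)$ for $s\in[0,1]$, so Schaefer's theorem applies on successive time intervals. Our results hold for every solution, and uniqueness is not used.

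### 2.2. Convergence Guarantees for CBO with Memory

The result we improve is [12, Theorem 4.2], read together with [13, Theorem 3.3]. It assumes a bounded Hessian and
$$m<1,\qquad \kappa<\frac{\gamma}{4m},\qquad \frac{8\kappa m}{\gamma}<\theta<2.$$
It takes initial data $X_0=Y_0=x^*+\delta\zeta$, $V_0=0$, with $\zeta$ centered, bounded and non-degenerate. It provides some $c_1,c_2>0$ for which, when $\delta$ is small, the energy $\mathbb E[|X_t-\mathbb EX_t|^2+|W_t|^2+|V_t|^2]$ decays exponentially and $\mathbb EX_t$ converges exponentially.

We ask for this conclusion uniformly over small initial data. Write
$$\mathcal E_a(f_t):=\mathcal W_2^2(f_t,\delta_{(a,a,0)})=\mathbb E\big[|X_t-a|^2+|Y_t-a|^2+|V_t|^2\big].$$

**Definition 2.1.** The pair $(c_1,c_2)$ is *admissible* if there are $C,\chi,\delta>0$ with the following property. For every solution of (2.1)–(2.3) with $\mathcal E_{x^*}(f_0)\le\delta^2$, there is $\hat x\in\mathbb R^d$ such that
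$$\mathcal E_{\hat x}(f_t)\le Ce^{-\chi t}\,\mathcal E_{x^*}(f_0)\qquad\text{for all }t\ge0.\tag{2.4}$$
The set of admissible pairs is denoted by $\mathcal A$.

Estimate (2.4) implies the conclusion recalled above. At $t=0$ it also gives $|\hat x-x^*|^2\le C\mathcal E_{x^*}(f_0)$. We will deduce it from a property of the driven system.

**Definition 2.2.** The driven system *tracks* if there are $C,\chi>0$ and $\eta_0\in(0,1]$ such that, for all $a\in\mathcal B$, all $z_0$ and all $g$ of size $\eta\le\eta_0$,
$$\mathbb E|z_t|^2\le Ce^{-\chi t}|z_0|^2+C\eta^2\qquad\text{for all }t\ge0.\tag{2.5}$$
It is *dissipative* if $\mathbb E|z_t|^2\le Ce^{-\chi t}|z_0|^2+C$ for all $a,z_0,t$ and all $g$ of size $1$.

## 3. PSO Parameter Coupling at a Constant Memory Rate

We first take $g\equiv a$ and replace $k_t$ by a constant $k\ge0$. We denote the solution of this *linear system with rate $k$* by $\hat z=(\hat Z,\hat U,\hat V)$. For $k=0$ we always take $\hat U\equiv0$. The coordinates decouple, so we may compute with $d=1$.

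Let $K(t)$ be the value of $\sigma_1^2W^2+\sigma_2^2Z^2$ along the noise-free solution started from $(0,0,1/m)$, and put $\varrho(k):=\int_0^\infty K$. For $k>0$, the noise-free system has characteristic polynomial
$$a_3s^3+a_2s^2+a_1s+a_0=ms^3+\Gamma_ks^2+(\gamma k+\lambda_1+\lambda_2)s+\lambda_2k.$$
It is exponentially stable by the Routh–Hurwitz criterion, since
$$\Delta:=a_1a_2-a_0a_3=\Gamma_k(\gamma k+\lambda_1)+\gamma\lambda_2>0.$$
The solution defining $K$ is $W=\phi'$, $Z=\phi'+k\phi$, where $\sum_ja_j\phi^{(j)}=0$, $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1/m$. Put $I_j=\int_0^\infty(\phi^{(j)})^2$. Multiplying the equation by $\phi,\phi',\phi''$ in turn and integrating gives
$$a_0I_0=a_2I_1,\qquad a_1I_1=a_3I_2,\qquad a_2I_2-a_0I_1=\frac1{2a_3}.$$
Hence $\int W^2=I_1=1/(2\Delta)$ and $\int Z^2=I_1+k^2I_0=(1+k\Gamma_k/\lambda_2)/(2\Delta)$. Inserting (2.3) yields
$$\varrho(k)=\frac{c_1^2+c_2^2+2k\Gamma_kc_2}{12(\Gamma_kc_1+\gamma c_2+2\gamma k\Gamma_k)}.\tag{3.1}$$
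For $k=0$, the function $W=Z$ is a harmonic oscillator with $\int Z^2=1/(2\gamma(\lambda_1+\lambda_2))$. So (3.1) remains valid, with $\varrho(0)=\infty$ when $\gamma=0$. In all cases, $\varrho(k)<1$ is equivalent to $(c_1,c_2)\in\mathcal D(k)$.

The next lemma is a form of the classical mean-square criterion for linear systems with multiplicative noise [15, 18].

**Lemma 3.1.** *For the linear system with rate $k\ge0$:*

1. *If $\varrho(k)<1$, then $\mathbb E|\hat z_t|^2\le Ce^{-\chi t}|\hat z_0|^2$ for some $\chi>0$.*
2. *If $\varrho(k)\ge1$ and $\hat z_0\ne0$, then $\int_0^\infty\mathbb E|\hat V_t|^2dt=\infty$.*
3. *If $\varrho(k)>1$, there is $T$ with $\mathbb E|\hat z_T|^2\ge16|\hat z_0|^2$ for all $\hat z_0$.*

*Proof.* Let $n(t)=\mathbb E[\sigma_1^2\hat W_t^2+\sigma_2^2\hat Z_t^2]$, let $S_t$ be the noise-free flow, and put $e=(0,0,1/m)$. For any quadratic form $P$, variation of constants and Itô's isometry give
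$$\mathbb EP(\hat z_t)=P(S_t\hat z_0)+\int_0^tP(S_{t-s}e)\,n(s)\,ds.\tag{3.2}$$
In particular $n=n_0+K*n$, where $n_0$ is the noise-free value of $n$. Moreover, $n_0\equiv0$ only if $\hat z_0=0$.

If $\varrho<1$, then $\int e^{\chi t}K<1$ for small $\chi>0$. Hence $\int e^{\chi t}n\le C|\hat z_0|^2$, and (3.2) gives (1).

If $\varrho\ge1$, the identity $\int n=\int n_0+\varrho\int n$ forces $\int n=\infty$. Then (3.2) with $P=V^2$ gives (2).

If $\varrho>1$, choose $\nu>0$ with $\int e^{-\nu t}K=1$. The functions $K$ and $n_0$ are bounded and continuous. By the key renewal theorem [8, Chapter XI], $e^{-\nu t}n(t)$ converges to a positive multiple of $\int e^{-\nu s}n_0(s)\,ds$. These are quadratic forms in $\hat z_0$ and the limit is positive definite, which gives (3). ∎

## 4. PSO Parameter Coupling in the Nonlinear Model

Sections 4.1 and 4.2 estimate the driven system at different amplitudes. Section 4.3 combines these estimates into tracking, and Section 4.4 returns to the mean-field model. The main theorems follow in Section 4.5.

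### 4.1. Small and Large Amplitudes

The drift and diffusion of $z$ are bounded by $C(|z|+\eta)$. For every real $s$, Itô's formula and Gronwall's lemma therefore give
$$\mathbb E(|z_t|^2+\eta^2)^s\le C_s(|z_0|^2+\eta^2)^s,\qquad t\le T.\tag{4.1}$$
We first show that a particle of large amplitude spends little time near $a$.

**Lemma 4.1.** *Let $r=|z_0|$, $\varepsilon\in(0,1)$ and $\eta\le\varepsilon r$. Then*
$$\mathbb E\int_0^T\mathbf 1_{|Z_t|\le\varepsilon r}\,dt\le C\varepsilon^{1/8}.$$
*If $k_->0$, then also $\mathbb E\int_0^T\mathbf 1_{|U_t|\le\varepsilon r}|W_t|^2dt\le C\varepsilon r^2$.*

*Proof.* We use only that $k_t$ is adapted and lies in $[k_-,k_+]$, so we may rescale to $r=1$. Let $\psi(x)=\varepsilon\arctan(x/\varepsilon)$ and $\Psi(x)=\int_0^x\psi$. Then $|\psi|\le2\varepsilon$, $|\Psi(x)|\le2\varepsilon|x|$ and $\psi'\ge\frac12\mathbf 1_{[-\varepsilon,\varepsilon]}$.

Fix a coordinate $j$. Apply Itô's formula to $\psi(U_j)W_j$, $\psi(Z_j)V_j$ and $\Psi(V_j)$. The three expansions contain, respectively, the non-negative terms
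$$k_t\psi'(U_j)W_j^2\,dt,\qquad\psi'(Z_j)V_j^2\,dt,\qquad\tfrac12\psi'(V_j)\,d\langle V_j\rangle\ge\frac{\sigma_1^2}{2m^2}\psi'(V_j)W_j^2\,dt.$$
By (4.1), all other terms, including the boundary terms, have expectation $O(\varepsilon)$. The first expansion proves the claim about $U$. The other two give, for every $\varepsilon\in(0,1)$,
$$\mathbb E\int_0^T\mathbf 1_{|Z_j|\le\varepsilon}V_j^2\,dt\le C\varepsilon,\qquad\mathbb E\int_0^T\mathbf 1_{|V_j|\le\varepsilon}W_j^2\,dt\le C\varepsilon.$$
Now use
$$\mathbf 1_{|Z_j|\le\varepsilon}W_j^2\le\mathbf 1_{|V_j|\le\varepsilon^{1/4}}W_j^2+\varepsilon^{-1/4}\mathbf 1_{|Z_j|\le\varepsilon}|V_j|W_j^2.$$
By Cauchy–Schwarz and (4.1), the expected integral of each term is $O(\varepsilon^{1/4})$. Thus $\mathbb E\int_0^T\mathbf 1_{|Z|\le\varepsilon}(|z|^2+\eta^2)\,dt\le C\varepsilon^{1/4}$. Cauchy–Schwarz and (4.1) with $s=-1$ finish the proof. ∎

Suppose now that $\theta=0$ and $J$ is unbounded. Then
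$$k_t\le2\kappa e^{-2\beta(J(X_t)-J(Y_t))}.\tag{4.2}$$
By (J2), there is $R_0\ge1$ such that $J(X)-J(Y)\ge c|Z|^2$ whenever $|Z|\ge R_0(1+|U|)$. In that region, $k_t|W|\le4\kappa|Z|e^{-2\beta c|Z|^2}$. Consequently, for a constant $C_*$ independent of time,
$$k_t|W_t|\le C_*(1+|U_t|),\qquad1+|U_t|\le e^{C_*t}(1+|U_0|).\tag{4.3}$$

**Lemma 4.2.** *Let $\hat z$ solve the linear system with rate $k$ and the same Brownian motions as $z$. Given $T,\varepsilon>0$, there is $R$ such that*
$$\mathbb E|z_T-\hat z_T|^2\le\varepsilon|z_0|^2+C\eta^2$$
*in each of the following cases:*

1. *$k=\bar k$, $\hat z_0=z_0$, $\eta\le1$ and $|z_0|\le1/R$.*
2. *$J$ has a finite limit at infinity, $k=\bar k$, $\hat z_0=z_0$ and $|z_0|\ge R(1+\eta)$.*
3. *$\theta=0$, $J$ is unbounded, $k=0$, $\hat z_0=(Z_0,0,V_0)$ and $|z_0|\ge R(1+\eta+|U_0|)$.*

*In case (3) we may also ensure that $\mathbb E(1+|U_T|)^2\le2(1+|U_0|)^2$.*

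*Proof.* Gronwall's lemma gives
$$\mathbb E|z_T-\hat z_T|^2\le C\big(|z_0-\hat z_0|^2+\eta^2+I\big),\qquad I:=\mathbb E\int_0^T(k_t-k)^2|W_t|^2dt.$$
Write $r=|z_0|$.

In case (1), the function $k(\cdot,\cdot)$ is bounded and locally Lipschitz with $k(a,a)=\bar k$. Hence
$$|k_t-\bar k|\le C|z_t|,\tag{4.4}$$
and $I\le C(r^4+\eta^4)$.

In case (2) we have $k_->0$. Fix a small $\varepsilon'>0$. By Lemma 4.1 and Cauchy–Schwarz, the times with $\min(|Z|,|U|)\le\varepsilon'r$ contribute at most $C(\varepsilon')^{1/16}r^2$ to $I$. At all other times, $k_t-\bar k\to0$ uniformly as $r\to\infty$. Choose $\varepsilon'$ first and then $R$.

In case (3), (4.3) gives $|z_0-\hat z_0|^2+I\le C(1+|U_0|)^2\le Cr^2/R^2$. For the last claim, fix $\varepsilon'$. If $R$ is large, then $|Z_t|>\varepsilon'r$ implies $|Z_t|\ge R_0(1+|U_t|)$ and $k_t|W_t|\le\varepsilon'$. Lemma 4.1 and (4.3) give $\mathbb E\int_0^Tk_t|W_t|\,dt\le C(\varepsilon')^{1/8}(1+|U_0|)$. So $\mathbb E(1+|U_T|)^2\le(1+C(\varepsilon')^{1/8})(1+|U_0|)^2$. ∎

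### 4.2. Intermediate Amplitudes

The next lemma does not assume the coupling (2.3). Like [13], it uses quadratic forms with position-velocity cross terms.

**Lemma 4.3.** *The driven system tracks, with $\eta_0=1$, in each of the following cases:*

1. *$k_->0$, $\lambda_1,\lambda_2>0$, and for both $k=k_-$ and $k=k_+$,*
$$\sigma_1^2+\sigma_2^2\Big(4+\frac{\lambda_1^2}{\lambda_2^2}+\frac{4k\Gamma_k}{\lambda_2}\Big)<2mk\lambda_1.$$
2. *$\gamma>0$, $\sigma_2^2<2\gamma\lambda_2$, and $\lambda_1,\sigma_1$ are small enough.*
3. *$\gamma>0$, $\lambda_1=0$, and $\lambda_2$ is large enough for the given $\sigma_1,\sigma_2$.*

*Proof.* Let $\mathcal L$ be the generator for $g\equiv a$. It suffices to find a positive definite quadratic form $P$ with $\mathcal LP\le-c|z|^2$, since a driver of size $\eta$ adds at most $C\eta|z|+C\eta^2$. Write $\Sigma=(\sigma_1^2|W|^2+\sigma_2^2|Z|^2)/(2m)$.

*Case (1).* Set
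$$P_1=\tfrac12\big(m|V|^2+\lambda_1|W|^2+\lambda_2|Z|^2\big),\qquad P_2=mV\cdot(Z-2W)+\tfrac\gamma2|Z|^2-\gamma|W|^2.$$
With $k=k_t$, we have $\mathcal LP_1=-\gamma|V|^2-k\lambda_1|W|^2+\Sigma$ and
$$\begin{aligned}
\mathcal LP_2&=-\lambda_2|Z|^2+(2\lambda_2-\lambda_1)Z\cdot W+2(\lambda_1+\gamma k)|W|^2-m|V|^2+2mkV\cdot W\\
&\le-\tfrac{\lambda_2}2|Z|^2-\tfrac m2|V|^2+\Big(2\lambda_2+\frac{\lambda_1^2}{2\lambda_2}+2k\Gamma_k\Big)|W|^2.
\end{aligned}$$
Take $P=P_1+bP_2$ with $b$ slightly larger than $\sigma_2^2/(m\lambda_2)$. The resulting coefficients of $|Z|^2$ and $|V|^2$ are negative. The coefficient of $|W|^2$ is convex in $k$ and negative at $k_\pm$. Thus $\mathcal LP\le-c|z|^2$. Since $\Sigma\ge0$, the form $P$ also decreases strictly along non-zero solutions of the noise-free system with rate $k_-$. These solutions tend to zero by Section 3, so $P$ is positive definite.

*Cases (2) and (3).* There are $k_0>0$ and $b_0\in(0,\frac12]$ such that $k_t\ge k_0$ whenever $|Z|\le b_0|U|$. Indeed, for small $b_0$, (J2) bounds $J(X)-J(Y)$ from above in that region. Treating this region and its complement separately gives
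$$\mathcal L|U|^2=2k_tU\cdot(Z-U)\le-k_0|U|^2+C|Z|^2.$$
For $0<b<\gamma/m$, the form $P_3=\frac m2|V|^2+\frac{\lambda_2}2|Z|^2+b(mV\cdot Z+\frac\gamma2|Z|^2)$ is positive definite in $(Z,V)$, and
$$\mathcal LP_3=-(\gamma-bm)|V|^2-b\lambda_2|Z|^2-\lambda_1W\cdot(V+bZ)+\Sigma.$$
Take $P=P_3+A|U|^2$. In case (2), choose $b>\sigma_2^2/(2m\lambda_2)$ and then $A>0$ small. This works for $\lambda_1=\sigma_1=0$, and hence for small $\lambda_1,\sigma_1$. In case (3), choose $b=\gamma/(2m)$ and $A>\sigma_1^2/(mk_0)$, and then take $\lambda_2$ large. ∎

We return to (2.3). Given any real $\lambda_1',\lambda_2'$, add the drift $(\lambda_i-\lambda_i')t/\sigma_i$ to each coordinate of $B^i$. Girsanov's theorem gives a measure $\mathbb Q$, equivalent to $\mathbb P$ up to time $T$, under which the shifted processes are independent Brownian motions. Under $\mathbb Q$, the process solves the driven system with drift strengths $\lambda_i'$ and unchanged $\sigma_i$, $g$ and initial law. For events $E$ determined by time $T$, Cauchy–Schwarz gives
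$$\mathbb P(E)\ge\exp\Big(-dT\sum_{i=1}^2\frac{(\lambda_i-\lambda_i')^2}{\sigma_i^2}\Big)\,\mathbb Q(E)^2.\tag{4.5}$$

**Lemma 4.4.** *Suppose $\gamma>0$ or $k_->0$, and let $c_1,c_2>0$ be arbitrary. For every $\varepsilon>0$ and all sufficiently large $T$, there are $p,C_1>0$ such that*
$$\mathbb P\big(|z_T|^2\le\varepsilon|z_0|^2+C_1\eta^2\big)\ge p$$
*for all $a\in\mathcal B$, all $z_0$ and all $g$ of size $\eta\le1$.*

*Proof.* If $k_->0$, take $\lambda_1'=\lambda_2'$ large and use Lemma 4.3(1). Otherwise take $\lambda_1'=0$ and $\lambda_2'$ large, and use Lemma 4.3(3). The system tracks under $\mathbb Q$. By Markov's inequality, the event has $\mathbb Q$-probability at least $\frac12$ for large $T$ and $C_1$. Now apply (4.5). ∎

### 4.3. The Tracking Estimate

The probability in Lemma 4.4 may be very small. A sufficiently concave function of $|z|^2$ nevertheless turns it into a contraction. This device is in the spirit of Eberle's concave distance functions [7].

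**Proposition 4.1.** *Suppose $\gamma>0$ or $k_->0$. If $(c_1,c_2)\in\mathcal D(\bar k)$ and the driven system is dissipative, then it tracks.*

*Proof.* Write $x=|z_0|^2$ and $x'=|z_T|^2$. Choose $T$ so large that three statements hold: the linear system with rate $\bar k$ satisfies $\mathbb E|\hat z_T|^2\le x/8$; dissipativity gives $\mathbb Ex'\le x/4+C$; and Lemma 4.4 applies with $\varepsilon=1/4$. By the first two statements and Lemma 4.2(1), there are $0<x_-<x_+$ with
$$\mathbb Ex'\le x/2+C\eta^2\qquad\text{for }x\notin[x_-,x_+].\tag{4.6}$$
For $x\in[x_-,x_+]$ and $\eta\le\eta_0$ small, (4.1) and Lemma 4.4 give
$$\mathbb Ex'\le C_2x,\qquad\mathbb P(x'\le x/2)\ge p.$$
Choose $q>0$ so that $G:=\int_{1/2}^1(u^{-q}-1)\,du\ge C_2/p$. Define
$$F(x)=\int_0^x\big(\min\{\max\{s,x_-/2\},x_+\}\big)^{-q}ds.$$
Then $F$ is concave, and $F'$ is bounded above and below by positive constants.

The gap $F(x)+F'(x)(s-x)-F(s)$ is non-negative, and it is non-increasing in $s\in[0,x]$. For $x\in[x_-,x_+]$, its value at $s=x/2$ is $GxF'(x)$. For such $x$,
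$$\mathbb EF(x')\le F(x)+(C_2-1-pG)\,xF'(x)\le F(x)-xF'(x).$$
For all other $x$, concavity and (4.6) give $\mathbb EF(x')\le F(x)-\frac12xF'(x)+C\eta^2$. Hence $\mathbb EF(x')\le(1-c)F(x)+C\eta^2$ for every $x$. Iterate with the Markov property, use that $F(x)$ is comparable to $x$, and fill in the intermediate times with (4.1). ∎

We call $J$ *asymptotically quadratic* if $J(x)/(x^\top Hx)\to1$ as $|x|\to\infty$ for some positive definite $H$. The Rastrigin function is an example.

**Proposition 4.2.** *The driven system is dissipative in each of the following cases:*

1. *$J$ has a finite limit at infinity and $(c_1,c_2)\in\mathcal D(\bar k)$.*
2. *$\theta=0$, $J$ is asymptotically quadratic and $(c_1,c_2)\in\mathcal D(0)$.*

*Proof.* By iteration and (4.1), it suffices to find $T$ and a positive definite quadratic form $P$ with $\mathbb EP(z_T)\le(1-c)P(z_0)+C$. In case (1), take $P=|z|^2$. Lemmas 3.1(1) and 4.2(2) handle large $z_0$, and (4.1) handles the rest.

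In case (2), $\gamma>0$ because $\mathcal D(0)\ne\emptyset$. Write $\|u\|^2=u^\top Hu$, $y=\|U\|$ and $\xi=(Z,V)$.

*Step 1: The personal best hardly grows.* Convexity of the norm gives $\dot y\le k_t(\|Z\|-y)$ almost everywhere. Fix $\varepsilon'>0$. If $\|Z\|\le(1+\varepsilon')y$, this is at most $2\kappa\varepsilon'y$. Otherwise $J(X)-J(Y)\ge c_{\varepsilon'}\|Z\|^2-C_{\varepsilon'}$, and (4.2) bounds $k_t\|Z\|$ by a constant. Thus, for all $T,\varepsilon>0$,
$$y_t^2\le(1+\varepsilon)y_0^2+C_{\varepsilon,T},\qquad t\le T.\tag{4.7}$$

*Step 2: Position and velocity.* For the linear system with rate $0$, let $P_0(\xi_0)=\int_0^\infty\mathbb E|\hat\xi_t|^2dt$. This is a positive definite quadratic form by Lemma 3.1(1), and the linear generator maps it to $-|\xi|^2$. In the driven system, $U$ and $g-a$ enter the equation for $\xi$ as inputs. The drift of $P_0(\xi)$ is therefore at most $-\frac12|\xi|^2+C(y^2+1)$. By (4.7), for all large $T$,
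$$\mathbb E|\xi_T|^2\le\tfrac14|\xi_0|^2+C_0y_0^2+C_T,$$
where $C_0\ge1$ does not depend on $T$.

*Step 3: Combination.* If $|\xi_0|^2\le4C_0y_0^2$, then $|z_0|^2\le Cy_0^2$ with $C$ independent of $T$. By Lemma 4.4, we can fix a large $T$ such that $\mathbb P(y_T^2\le y_0^2/2+C)\ge p$ for all such $z_0$. With (4.7), this gives $\mathbb Ey_T^2\le(1+\varepsilon-p/2)y_0^2+C_\varepsilon$.

Set $A=2(C_0+2)/p$, $\varepsilon=1/A$ and $P=|\xi|^2+Ay^2$. If $|\xi_0|^2\le4C_0y_0^2$, then
$$\mathbb EP(z_T)-P(z_0)\le-\tfrac34|\xi_0|^2-y_0^2+C.$$
Otherwise, Steps 1 and 2 give
$$\mathbb EP(z_T)-P(z_0)\le-\tfrac34|\xi_0|^2+(C_0+1)y_0^2+C\le-\tfrac14|\xi_0|^2+C.$$
In its own region, each bound is at most $-cP(z_0)+C$. ∎

### 4.4. From Tracking to Consensus

The weighted mean differs from the ordinary mean only at second order in the spread. For this reason $\alpha$ affects how concentrated the initial law must be, but not which coefficients work.

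**Proposition 4.3.** *If the driven system tracks, then $(c_1,c_2)\in\mathcal A$, with a rate $\chi$ independent of $\alpha$.*

*Proof.* Constants in this proof may depend on $\alpha$. For a mean-field solution, put
$$a_t=\mathbb EY_t,\qquad s_t=\mathcal E_{a_t}(f_t)^{1/2},\qquad u_t=|(\mathbb EW_t,\mathbb EV_t)|\le2s_t.$$

*Step 1: Finite-time estimates.* This step holds for all $c_1,c_2>0$. Fix $T$, assume $a:=a_0\in\mathcal B$, and let $e_t^2=\mathcal E_a(f_t)$. The weight $w=e^{-\alpha J}$ satisfies $|w(y)-w(a)|\le C|y-a|$ for all $y$. As long as $e_t$ is small,
$$|g_t-a_t|=\frac{|\mathbb E[(Y_t-a_t)(w(Y_t)-w(a))]|}{\mathbb Ew(Y_t)}\le Ce_t^2.$$
Then $|g_t-a|\le2e_t$ and $\frac d{dt}e_t^2\le Ce_t^2$. By continuity, $e_t\le Cs_0$ on $[0,T]$ if $s_0$ is small. Taking expectations in (2.1) and using (4.4) gives
$$\begin{aligned}
\tfrac d{dt}\mathbb EW&=\mathbb EV-\bar k\,\mathbb EW+O(s_0^2),\\
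m\tfrac d{dt}\mathbb EV&=-\gamma\,\mathbb EV-(\lambda_1+\lambda_2)\,\mathbb EW+O(s_0^2),\\
\dot a_t&=\bar k\,\mathbb EW+O(s_0^2).
\end{aligned}$$
The matrix of the first two equations has negative trace and positive determinant. So there are $C',\chi'>0$, independent of $T$ and $\alpha$, with
$$u_T\le C'e^{-\chi'T}u_0+Cs_0^2,\qquad\sup_{t\le T}\big(|g_t-a_0|+|a_t-a_0|\big)\le C(u_0+s_0^2).\tag{4.8}$$

*Step 2: Iteration.* Apply (2.5) with $\eta=C(u_0+s_0^2)$, and use $s_T\le e_T+\sqrt2|a_T-a_0|$. For a large $T$ independent of $\alpha$, we obtain
$$s_T\le\tfrac14s_0+C_3(u_0+s_0^2),\qquad u_T\le\tfrac14u_0+C_3s_0^2.$$
Thus $N_t:=s_t+4C_3u_t$ satisfies $N_T\le N_0/2$ when $s_0$ is small. Also $|a_T-a_0|\le CN_0$ and $N_0\le C\mathcal E_{x^*}(f_0)^{1/2}$.

For small initial data, induction shows that the points $a_{jT}$ stay in $\mathcal B$ and that $N_{jT}\le2^{-j}N_0$. They converge to some $\hat x$, with $|a_{jT}-\hat x|\le C2^{-j}N_0$. Step 1 covers the intermediate times. This proves (2.4) with $\chi=2\log2/T$. ∎

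### 4.5. Characterization of the Admissible Parameters

**Theorem 4.1 (The Admissible Set).** *Assume (J1)–(J2). Let $m\in(0,1]$, $\kappa,\alpha,\beta\in(0,\infty)$ and $\theta\ge0$.*

**(a)** *The set $\mathcal A$ is empty if and only if $m=1$, $\theta=0$ and $J$ is unbounded. One always has $\mathcal A\subset\mathcal D(\bar k)$. If $m<1$ and $c_2<12\gamma$, then $(c_1,c_2)\in\mathcal A$ for all $c_1$ below a positive threshold independent of $\alpha$. If $k_->0$, then $\mathcal A$ contains every pair with*
$$c_1^2+2c_2^2+4k\Gamma_kc_2<6mkc_1\qquad\text{for }k=k_-\text{ and }k=k_+.\tag{4.9}$$

**(b)** *If $J$ has a finite limit at infinity, then $\mathcal A=\mathcal D(\kappa(1+\theta))$.*

**(c)** *If $\theta=0$ and $J$ is asymptotically quadratic, then $\mathcal A=\mathcal D(\kappa)\cap\mathcal D(0)$.*

*For every admissible pair exhibited in (a)–(c), the driven system tracks, and the rate in (2.4) can be chosen independently of $\alpha$.*

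*Proof.* *Step 1: Sufficiency.* The pairs in (a) track by Lemma 4.3(2) and Lemma 4.3(1); the hypothesis of the latter becomes (4.9) under (2.3). Condition (4.9) holds when $c_1<6mk_-$ and $c_2$ is small enough. The pairs in (b) and (c) track by Propositions 4.1 and 4.2, since $k_->0$ in (b) and $\gamma>0$ in (c). Proposition 4.3 gives admissibility. In particular, $\mathcal A\ne\emptyset$ whenever $\gamma>0$ or $k_->0$.

*Step 2: $\mathcal A\subset\mathcal D(\bar k)$.* Let $(c_1,c_2)\in\mathcal A$, and fix $T$ and a unit vector $\omega$. Take $X_0=Y_0=x^*\pm\delta\omega$ with equal probabilities, and $V_0=0$. Then $u_0=0$, so (4.8) shows that $g$ has size $O(\delta^2)$ on $[0,T]$.

By Lemma 4.2(1), $\delta^{-2}\mathbb E|V_T|^2\to\mathbb E|\hat V_T|^2$ as $\delta\to0$, where $\hat z$ has rate $\bar k$ and starts from $(\omega,\omega,0)$. Now (2.4) gives $\mathbb E|\hat V_T|^2\le2Ce^{-\chi T}$ with $C$ independent of $T$. Lemma 3.1(2) forces $\varrho(\bar k)<1$.

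*Step 3: $\mathcal A\subset\mathcal D(0)$ if $\theta=0$ and $J$ is unbounded.* Fix $T$ and $v>0$. Take $X_0=Y_0=x^*$. Let $V_0=v\omega$ with probability $p$, and $V_0=0$ otherwise. For small $p$, (4.8) shows that $g$ has size $1$ on $[0,T]$, and (2.4) gives
$$\mathbb E\big[|V_T|^2\mid V_0=v\omega\big]\le Ce^{-\chi T}v^2.$$
Divide by $v^2$ and let $v\to\infty$. By Lemma 4.2(3), the linear system with rate $0$ started from $(0,0,\omega)$ satisfies $\mathbb E|\hat V_T|^2\le Ce^{-\chi T}$ for all $T$. Hence $\varrho(0)<1$. Since $\mathcal D(0)=\emptyset$ for $m=1$, all claims follow. ∎

**Remark 4.1.** If $J$ is unbounded, then $J/(1+J)$ falls under (b). This substitution changes the regularized model. It preserves the minimizers, and it leaves unregularized PSO unchanged, since that method only compares function values.

The same coefficients also give a Wasserstein estimate of the kind asked for in [12, Section 7], with no restriction on the initial spread. The final bootstrap in the proof follows [9].

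**Theorem 4.2 (Initial Laws of Arbitrary Spread).** *Let $(c_1,c_2)$ be an admissible pair exhibited in Theorem 4.1. Assume that $\inf_{|x-x^*|\ge r}J(x)>0$ for all $r>0$. There are $C,\chi>0$ with the following property. For every $f_0$ whose support contains $(x^*,x^*,0)$, and all $T,\varepsilon>0$, there is $\alpha_0$ such that every solution with $\alpha\ge\alpha_0$ satisfies*
$$\mathcal E_{x^*}(f_t)\le Ce^{-\chi t}\,\mathcal E_{x^*}(f_0)+\varepsilon,\qquad0\le t\le T.$$

*Proof.* Take $a=x^*$, and choose $\eta\le\eta_0$ so that $C\eta^2\le\varepsilon$ in (2.5). It suffices to show that $|g_t-x^*|\le\eta$ on $[0,T]$. Let $J_0=\inf_{|x-x^*|\ge\eta/2}J(x)>0$. Choose $r\le1$ such that $J\le J_0/2$ on the ball of radius $r$ around $x^*$.

*Step 1: Mass near the minimizer.* We claim that $\mathbb P(\sup_{t\le T}|z_t|\le r)\ge p>0$, uniformly over drivers of size $1$. Use the measure $\mathbb Q$ with $\lambda_1'=\lambda_2'=0$, and let $\tilde M$ be the noise martingale under $\mathbb Q$. The drift of $z$ is now bounded by $C|z|$.

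Let $\tau$ be the first time that $\max_j|\tilde M_j|=b$. For small $b>0$, Gronwall's lemma shows that $|z_0|\le b$ implies $|z_t|\le r$ for $t\le\tau\wedge T$. On this event, $\sum_j\langle\tilde M_j\rangle_{\tau\wedge T}\le C$. The coordinates of $\tilde M$ are orthogonal, so
$$\exp\Big(\frac{\pi^2}{8b^2}\sum_j\langle\tilde M_j\rangle_t\Big)\prod_j\cos\frac{\pi\tilde M_{j,t}}{2b},$$
stopped at $\tau\wedge T$, is a bounded martingale on this event. It starts at $1$ and vanishes at $\tau$. Hence $\mathbb Q(\tau>T\mid|z_0|\le b)\ge e^{-C/b^2}$. The support assumption and (4.5) prove the claim.

*Step 2: Laplace estimate.* Suppose that $t=0$, or that $g$ has size $\eta$ on $[0,t]$ with $t\le T$. Splitting the weighted mean at radius $\eta/2$ gives
$$|g_t-x^*|\le\frac\eta2+\frac{e^{-\alpha J_0}\,\mathbb E|U_t|}{p\,e^{-\alpha J_0/2}}.$$
By (2.5), $\mathbb E|U_t|$ is bounded independently of $\alpha$ and $t$. For large $\alpha$ the right side is strictly less than $\eta$. By continuity, $|g_t-x^*|$ never reaches $\eta$ on $[0,T]$. ∎

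## 5. Tradeoff and Gap Analysis

The necessity arguments in Theorem 4.1 use particular initial laws. When the linear system governing large amplitudes is strictly unstable, convergence fails for every non-trivial initial law.

**Theorem 5.1 (Blow-up).** *Assume one of the following:*

1. *$J$ has a finite limit at infinity and $\varrho(\bar k)>1$.*
2. *$\theta=0$, $J$ is unbounded and $\varrho(0)>1$.*

*Then every solution of (2.1)–(2.3), other than a stationary state $\delta_{(x,x,0)}$, satisfies $\sup_t\mathcal E_{x^*}(f_t)=\infty$.*

*Proof.* Suppose the second moments are bounded, and take $a=x^*$. Jensen's inequality and (J2) bound $\mathbb Ee^{-\alpha J(Y_t)}$ from below, so $g$ has some finite size $\eta$. Put $h_t=1$ in case (1) and $h_t=(1+|U_t|)^2$ in case (2).

*Step 1: A pathwise bound.* By Lemmas 3.1(3) and 4.2, there are $T$ and $R$ such that, on the event $|z_t|^2\ge Rh_t$,
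$$\mathbb E\big[|z_{t+T}|^2\mid z_t\big]\ge2|z_t|^2,\qquad\mathbb E[h_{t+T}\mid z_t]\le2h_t.$$
Therefore $G_t=(|z_t|^2-Rh_t)_+$ satisfies $\mathbb EG_{t+T}\ge2\mathbb EG_t$. Since $\mathbb EG_t$ is bounded, $G_t=0$ almost surely for every $t$. By (4.3), with $C_*:=0$ in case (1),
$$|z_t|^2\le Rh_0e^{2C_*t}\quad\text{almost surely}.\tag{5.1}$$

*Step 2: The noise vanishes.* Choose $\mu>C_*$, and use $\mathbb Q$ with $\lambda_1'=0$ and $\lambda_2'=-\mu(\gamma+m\mu)$. These measures are consistent across finite horizons, and (5.1) also holds under them. The process $\zeta=mV+(\gamma+m\mu)Z$ satisfies
$$d\zeta_t=\mu\zeta_t\,dt+\lambda_2'(g_t-a)\,dt+d\tilde M_t.$$
Since $g$ is deterministic,
$$\operatorname{Var}_{\mathbb Q}(e^{-\mu t}\zeta_t)=\operatorname{Var}\zeta_0+\int_0^te^{-2\mu s}\,\mathbb E_{\mathbb Q}\big[\sigma_1^2|W_s|^2+\sigma_2^2|X_s-g_s|^2\big]ds.$$
The left side tends to zero by (5.1), while the right side is non-negative and non-decreasing. Hence $X_s=Y_s=g_s$ for all $s$, almost surely. Then $Y$ is constant and $V=0$. ∎

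The argument extends to the unregularized continuous-time PSO system [12, (2.2)]. This consists of $N$ copies of (2.1), with independent noises, $m=1$ and $k(x,y)=\kappa(1+\operatorname{sign}(J(y)-J(x)))$. Its attractor $g_t$ is the best of the $Y_t^i$.

**Corollary 5.1.** *Let $N\ge2$, let $J$ be convex and unbounded, and let the $Y_0^i$ be bounded. For any $c_1,c_2>0$, if a solution of this system has second moments bounded in time, then all its particles are at rest at a common point at all times.*

*Proof.* Convexity gives $\frac d{dt}J(Y^i)\le k(X^i,Y^i)(J(X^i)-J(Y^i))\le0$. So all $Y_t^i$, and hence $g_t$, are bounded by a constant.

Conditionally on the past up to time $t$, the pair $\xi^i=(X^i-x^*,V^i)$ at time $t+T$ therefore differs from the linear solution with rate $0$ by $O(1)$ in $L^2$. Since $\varrho(0)=\infty$, Step 1 above applies with $h=1$, and each $\xi_t^i$ is bounded by a constant. Now apply Step 2 to $\zeta^i-\zeta^j$ for $i\ne j$, changing the measure for all particles. The common term involving $g_t$ cancels, and the two noise martingales are orthogonal. Thus $X^i=Y^i=g$ for all $i$. ∎

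The table compares the sufficient conditions of [12] with the actual admissible set.

| Regime | Range certified in [12] | Admissible set $\mathcal A$ |
|---|---|---|
| $\alpha\to\infty$ | vanishes for a fixed generic $f_0$ | unchanged in cases (b) and (c) |
| $\theta=0$, $m<1$ | empty | non-empty for every $J$ |
| $m=1$, $\theta>0$ | vanishes as $m\to1$ | non-empty for every $J$ |
| $m=1$, $\theta=0$ | empty | non-empty exactly when $J$ is bounded |

The mechanism is visible in the formula for $\mathcal LP_1$ in Lemma 4.3. Energy is lost through friction at rate $\gamma|V|^2$, and through memory at rate $k_t\lambda_1|W|^2$. Admissible coefficients exist as long as one of these two losses persists at large amplitudes.

## 6. Numerical Examples

The following values come from evaluating the formulas above; no simulation is involved.

**The parameters of [12, Section 6].** Take $m=0.5$, $\kappa=0.05$ and $\theta=0.5$. The conditions of [12, Lemma 4.1] force $c_1<1/16800$ and $c_2<1/240$. For objectives with a finite limit at infinity, $\mathcal A=\mathcal D(0.075)$ contains the rectangle $(0,6.45)\times(0,6)$. For every objective and all $\alpha,\beta$, condition (4.9) admits, for example, $(c_1,c_2)=(0.04,0.015)$.

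**The original coefficients.** Take $m=1$ and $c_1=c_2=2$, as in [14], together with $\theta=0$. For objectives with a finite limit at infinity, this choice is admissible exactly when $3-\sqrt7<\kappa<3+\sqrt7$. The interval contains $\kappa=1/2$, which corresponds to a unit time step [13, Remark 1.1].

**The Rastrigin function.** Take $\theta=0$ and $c_1=c_2=c$. By Theorem 4.1(c), the pair is admissible exactly when $c<12(1-m)$, whatever the values of $d,\kappa,\alpha,\beta$.

## 7. Conclusion

We determined when admissible coefficients exist under the PSO coupling, and found all of them for two classes of nonconvex objectives. None of the three parameter limits analyzed in [12] empties the admissible set on its own. That happens only when friction and memory buffer vanish together for an unbounded objective.

Several questions remain. Outside cases (b) and (c) of Theorem 4.1, we give inner and outer bounds for $\mathcal A$ but no exact formula. The decay rates in (b) and (c) are not explicit and may deteriorate with $\beta$ and $d$. The radius $\delta$ in Definition 2.1 may depend on $\alpha$, while Theorem 4.2 holds on an arbitrary but finite horizon. We therefore do not prove exact consensus from widely spread data at fixed $\alpha$. Finally, our positive results concern the regularized mean-field model, and transferring the exact thresholds to the discrete algorithm would require a separate analysis.
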